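# Learning Graph Neural Networks from Induced Subgraphs: Logarithmic Minimax Rates and Degree Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) are often trained on the subgraph induced by a random set of nodes and then applied to the full graph. We determine the minimax cost of this practice for $\ell_1$-bounded ReLU networks with mean aggregation and any fixed depth $L\ge3$. Suppose that each of about $N$ nodes is kept with probability $p\le0.99$, that the minimum degree is $\delta\le(\log N)/p$, and that $1/p$ and the maximum degree are at most small powers of $N$. The squared risk is then

$$\min\Big\{1,\ \frac{1}{p\log N\,(p\log N+\delta)}\Big\},$$

up to a power of the logarithm of this rate. Consistent learning is possible exactly when $p\delta\log N\to\infty$. It can therefore succeed when almost every sampled node is isolated, yet it remains logarithmically slow when 99% of the nodes are kept. If the true degrees of the sampled nodes are recorded, the rate for $\delta=1$ and $p\le1/3$ becomes $(\log(1/p)/\log N)^2$.

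## 1 Introduction

A GNN predicts the label of a node from its neighborhood. When a graph is too large to store or survey, a common remedy is to sample nodes and keep the edges among them. The labels were produced by the full graph, so they depend on neighbors that the learner never sees.

Ghasemi and Pishro-Nik study ReLU GNNs with a total $\ell_1$ weight budget. They propose that the node-level minimax risk with $n$ labels is at least of order $d/\log n$ whenever the spectral gap is at most $\kappa/\log n$. Their risk lets the learner see the whole graph, and for bounded features that risk in fact decays polynomially (Remark 1).

Their appendices, however, work with a second object. The spectral condition is imposed on the *subgraph induced by the labeled nodes*, and the experiments use induced subgraphs with inherited labels. This suggests a question: *If the induced subgraph is all that the learner sees, is the minimax risk of this class logarithmic, and which property of the graph sets the rate?*

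We show that the risk is logarithmic and that the minimum degree $\delta$ sets the rate. A threshold at $1/\log n$ does appear. It applies to $p\delta$, the number of neighbors that a node of minimum degree expects to keep.

Our contributions are the following.

1. We prove a lower bound that uses only two networks of width five and holds without label noise (Theorem 1).
2. We give an estimator that matches it up to logarithms of the rate, at every width and with exponentially many features (Theorem 2). Together, the bounds give an exact criterion for consistency.
3. We determine, to the same precision, the gain from recording true degrees (Theorem 3).

## 2 Related Work

Node-level risk bounds usually assume that the graph generating the labels is observed, as in Ghasemi and Pishro-Nik and in Chen et al. (2026). Keriven and Viegas (2026) study generalization from one large graph through transferability of the risk. Wang et al. (2026) analyze random node sampling as an implicit regularizer. Chandrasekhar and Lewis (2016) show that node sampling biases network regressions. We know of no published minimax rate for recovering a ReLU GNN from an induced subgraph.

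**Estimating the unseen.** Recovering a degree distribution from a sampled graph is an inverse problem (Zhang et al., 2015). Logarithmic extrapolation ranges are familiar from species estimation (Valiant and Valiant, 2011; Orlitsky et al., 2016). The closest methods are those of Polyanskiy and Wu (2019), who analyze binomial thinning through bounded analytic functions. We borrow that viewpoint, and we borrow extrapolation in the noise level from Cook and Stefanski (1994). Here the functional is itself unknown, its nonlinearities are nested, and neighborhoods overlap arbitrarily.

**Polynomial methods.** Moment matching for nonsmooth functionals is classical (Cai and Low, 2011). Our lower bound averages many hard instances and thresholds the result, as in the gap-majority amplification of Bouland et al. (2017). Appendix E uses a dual polynomial of the kind studied by Bun and Thaler (2015).

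For upper bounds, replacing each activation by a polynomial multiplies the degrees across layers (see Daniely et al., 2023). We avoid this with a dyadic decomposition, in the spirit of multilevel methods for nested expectations (Syed and Wang, 2023; Blanchet et al., 2025).

## 3 Problem Formulation and Main Results

**Graphs.** Let $\mathcal G(N,\delta)$ consist of the simple undirected graphs, not necessarily connected, with $N\le|V|\le2N$, degrees in $[\delta,N^{1/(8L)}]$, and features $x_v\in[-1,1]^d$. Write $\|f\|_G^2=|V|^{-1}\sum_vf(v)^2$.

**ReLU Graph Neural Networks.** Let $(Ph)_v$ be the mean of $h$ over the neighbors of $v$, or zero if there are none. Starting from $h^{(0)}=x$, set

$$h_v^{(\ell+1)}=\phi\big(W^{(\ell)}(Ph^{(\ell)})_v+B^{(\ell)}h_v^{(\ell)}\big),\qquad\phi(z)=\max\{0,z\}.$$

The class $\mathcal F$ consists of the scalar outputs $h^{(L)}$ of networks of any width with $\sum_\ell(\|W^{(\ell)}\|_1+\|B^{(\ell)}\|_1)\le v_s$. The norms are entrywise.

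**Risk notions.** Each node enters $S$ independently with probability $p$, so $n=pN$ is the order of the sample size. For $v\in S$, the label is $Y_v=f^\star(v)+U_v$. Here $f^\star\in\mathcal F$ is evaluated on the full graph, and the $U_v$ are independent $\mathcal N(0,\sigma^2)$.

The learner knows the parameters of the problem and sees $G[S]$, with its features and labels, up to isomorphism. It returns a predictor $\hat f$. This may be any isomorphism-invariant function of a node and its featured connected component, so GNNs of every size are allowed. Define

$$\mathcal R^{\rm sub}=\inf_{\hat f}\ \sup_{G\in\mathcal G(N,\delta)}\ \sup_{f^\star\in\mathcal F}\ \mathbb E\|\hat f-f^\star\|_G^2.$$

**Assumptions.** Constants $c,C>0$ depend only on $L,v_s,\sigma$, and $N$ is large in terms of these. We assume

$$2\le d\le e^{N^{1/4}},\qquad N^{-1/(30L)}\le p\le0.99,\qquad1\le\delta\le(\log N)/p,$$

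with $\delta$ an integer. Put

$$\beta=p\log N,\qquad s=\sqrt{\beta(\beta+\delta)}.$$

**Theorem 1** (Minimax Lower Bound). *For $L\ge3$ and $\sigma\ge0$,*

$$\mathcal R^{\rm sub}\ge\frac{c}{(1+s)^2}.$$

**Interpretation of Theorem 1.** For fixed $p$, the risk is at least of order $(\log n)^{-2}$. If $p\delta\asymp1$ and $p\le(\log N)^{-1/2}$, it is at least of order $1/\log n$. If $p\delta\le\kappa/\log n$ for a constant $\kappa$, it does not tend to zero.

**Proof Sketch.** We construct two degree distributions that look alike after sampling but that three ReLUs separate by order $1/s$. A second layer turns this gap into a label, and a third copies the label to many nodes. The learner cannot tell which distribution carries which label. See Appendix A.

**Theorem 2** (Minimax Upper Bound). *For $L\ge1$, an estimator with values in $\mathcal F$ gives*

$$\mathcal R^{\rm sub}\le C\,\frac{\log^{2L+2}(2+s)}{(1+s)^2}.$$

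**Interpretation of Theorem 2.** The gap between the two bounds is at most a power of $\log\log N$. Because the gap depends only on $s$, for $L\ge3$ we obtain the exact criterion

$$\mathcal R^{\rm sub}\to0\quad\Longleftrightarrow\quad p\delta\log N\to\infty.$$

On a $\delta$-regular graph with $1/\log N\ll p\delta\ll1$, almost all sampled nodes are isolated, and learning still succeeds.

**Sample-size implication.** Within the assumed range, and up to powers of $\log(1/\epsilon)$, the number of sampled nodes necessary and sufficient for risk $\epsilon^2$ is

$$\frac{N}{\log N}\min\Big\{\frac1\epsilon,\frac1{\delta\epsilon^2}\Big\}.$$

**Proof Sketch.** Each network is approximated to error about $1/t$ by statistics of branching random walks with about $t$ steps (Appendix B). The mean of such a statistic on a sampled graph is analytic in the sampling rate. We thin the sample further and extrapolate to rate one, which works for $t$ up to about $s$ (Appendix C). We then minimize the extrapolated squared loss (Appendix D).

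**Theorem 3** (Recorded Degrees). *Let $L\ge3$, $\delta=1$ and $p\le1/3$. Let $\mathcal R^{\rm deg}$ be the minimax risk when the learner also sees the degree in $G$ of each sampled node. With $\bar s=\log N/\log(1/p)$,*

$$\frac c{\bar s^2}\le\mathcal R^{\rm deg}\le C\,\frac{\log^{2L}\bar s}{\bar s^2}.$$

**Interpretation of Theorem 3.** One extra integer per sampled node lowers the threshold for consistency from $n\gg N/\log N$ to $n=N^{1-o(1)}$. For fixed $p$, the rate stays logarithmic. The proof is in Appendix E.

**Remark 1** (Fully visible graphs). If the learner sees all of $G$ and its features, a routine argument gives risk at most $C\sqrt{\log(dn)/n}$ on every graph (Appendix D). The $d/\log n$ bound of Ghasemi and Pishro-Nik therefore fails for bounded features. Their Appendix F bounds a sum of errors over the nodes, whereas their risk is an average.

**Remark 2** (Maximum degree). Some upper bound on degrees is needed. Take two stars of equal size whose centers have first feature $+1$ and $-1$, with all other features zero. With probability $(1-p)^2$ both centers are missed, and the data then cannot distinguish the two targets proportional to $\phi(\pm Px^{(1)})$.

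## 4 Conclusion

For $\ell_1$-bounded ReLU GNNs, hidden neighbors turn a polynomial minimax rate into a logarithmic one, governed by the sampling rate and the minimum degree. We have not determined the exact power of $\log s$, the rates at depths one and two, or the rate when $p\delta\gg\log N$. Our estimator searches a large finite set and is not designed for practical use. The results are worst-case statements, and we report no experiments.

## References

- Barron and Klusowski (2018). Approximation and estimation for high-dimensional deep learning networks.
- Blanchet, Hamoudi, Szegedy and Wang (2025). Quantum speedup of non-linear Monte Carlo problems.
- Bouland, Chen, Holden, Thaler and Vasudevan (2017). On the power of statistical zero knowledge. *FOCS*.
- Bun and Thaler (2015). Dual lower bounds for approximate degree and Markov–Bernstein inequalities. *Inf. Comput.*
- Cai and Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*
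- Chandrasekhar and Lewis (2016). Econometrics of sampled networks.
- Chen, Donnat, Klopp and Schmidt-Hieber (2026). Semi-supervised learning on graphs using graph neural networks. arXiv:2602.17115.
- Cook and Stefanski (1994). Simulation-extrapolation estimation in parametric measurement error models. *JASA*.
- Daniely, Srebro and Vardi (2023). Most neural networks are almost learnable. arXiv:2305.16508.
- Ghasemi and Pishro-Nik. Minimax sample complexity of graph neural networks: Lower bounds and structural effects.
- Janson (2004). Large deviations for sums of partly dependent random variables. *Random Structures Algorithms*.
- Keriven and Viegas (2026). A theory of inductive node-level generalization from a single large graph. arXiv:2611.30937.
- Orlitsky, Suresh and Wu (2016). Optimal prediction of the number of unseen species. *PNAS*.
- Polyanskiy and Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
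- Syed and Wang (2023). Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*.
- Valiant and Valiant (2011). Estimating the unseen. *STOC*.
- Wang, Vialle, Vaysse and Bonald (2026). Implicit regularization of mini-batch training in graph neural networks. arXiv:2605.22480.
- Zhang, Kolaczyk and Spencer (2015). Estimating network degree distributions under sampling. *Ann. Appl. Stat.*

## A Minimax Lower Bound (Proof of Theorem 1)

We may assume that $s\ge s_0$ for a large constant $s_0$. Otherwise, increase $\delta$ until this first holds. Doing so shrinks the graph class, leaves $s$ bounded, and preserves $\delta\le(\log N)/p$. Set

$$b=4000\beta,\quad k=\lceil10b\rceil+\delta,\quad\theta=\sqrt{10b/k},\quad\Lambda=k\theta,\quad\eta=\frac1{10\Lambda},\quad g=\Big\lceil\frac{20k\log^2N}{p}\Big\rceil.$$

Then $\theta\le1$, $s\le\Lambda\le Cs$, $pk\le C\log N$ and $p/\theta\le C$. Define the tent function

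$$\psi(D)=\Big(1-\frac1\eta\Big|\frac D{D+k}-\frac12\Big|\Big)_+.$$

It vanishes for $|D-k|>1/(2\theta)$ and is at least $1/2$ for $|D-k|\le1/(10\theta)$.

**Lemma 1** (Indistinguishable degree laws). *There are laws $\mu_0,\mu_1$ for $D\in\{0,\dots,g\}$ such that:*

1. *$\gamma:=\mathbb E_{\mu_1}\psi-\mathbb E_{\mu_0}\psi\ge c$;*
2. *the two resulting laws of $\mathrm{Bin}(D,p)$ are within $N^{-2}$ in total variation;*
3. *$\mathbb E(\theta|D-k|)^{1/4}\le C$ under both laws.*

*Proof.* **(L1) A generating function.** On the unit disc, let

$$\Theta(w)=\exp\Big(-b\,\frac{1+w}{1-w}\Big),\qquad\Gamma(w)=\Big(\frac{1-w}{1+\theta-w}\Big)^2.$$

Both have modulus at most one, and $|(\Theta\Gamma)'|\le2b/\theta^2+2/\theta\le3k$.

Fix a smooth, even, nonzero $\chi\ge0$ supported on $1\le|y|\le2$. Put $\Omega(e^{it})=\chi(t/\theta)$ for $|t|\le\pi$. On the circle, split

$$\frac{w^k\Omega}{\Theta\Gamma}=E_++E_-,\qquad E_-=\sum_{j\ge1}c_jw^{-j},$$

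into nonnegative and negative frequencies. Since $\Theta(e^{it})=e^{-ib\cot(t/2)}$,

$$c_j=\frac\theta{2\pi}\int\frac{\chi(y)}{\Gamma(e^{i\theta y})}\exp\big(i(k+j)\theta y+ib\cot(\theta y/2)\big)\,dy.$$

On the support of $\chi$, we have $b/(2\sin^2(\theta y/2))\le\pi^2b/(2\theta^2)<k/2$. The phase therefore has derivative at least $(k+j)\theta/2$. Its higher derivatives are $O(b/\theta)=O(\Lambda)$, and the amplitude and its derivatives are $O(1)$. Three integrations by parts give

$$|c_j|\le C\theta\,((k+j)\theta)^{-3}.$$

In particular, $|E_+|\le C$ on the circle and hence on the disc. Define $\sum_{D\ge0}\nu_Dw^D=\Theta\Gamma E_+$. The coefficients are real by conjugation symmetry, and

$$\Big|\sum_D\nu_Dw^D\Big|\le C|\Theta(w)|\qquad(|w|<1).\tag{1}$$

**(L2) Its coefficients.** Let $R=\Theta\Gamma w^{-k}E_-$, with Fourier coefficients $R_j$, and let $\check\chi(z)=\frac1{2\pi}\int\chi(y)\cos(zy)\,dy$. Then

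$$\nu_{k+j}=\theta\check\chi(\theta j)-R_j.$$

The bounds on $c_j$ and $(\Theta\Gamma)'$ give $\|R\|_2^2+\theta^2\|R'\|_2^2\le C\theta\Lambda^{-3}$. By Parseval and Cauchy–Schwarz,

$$\sum_j(1+\theta|j|)^{1/4}|R_j|\le C\Lambda^{-3/2}.$$

The function $\check\chi$ decays rapidly and is at least $c$ on $[-1/2,1/2]$. For large $s_0$, it follows that

$$\sum_D(1+\theta|D-k|)^{1/4}|\nu_D|\le C,\qquad\sum_D\nu_D\psi(D)\ge c.\tag{2}$$

**(L3) Truncation and thinning.** Put $\varrho=1-p/(k\log N)$ and $\nu'_D=\varrho^D\nu_D\mathbf 1\{D\le g\}$. Since $\varrho^D=1-o(1)$ on the support of $\psi$, the bounds (2) also hold for $\nu'$.

Let $q=1-p$ and $w=q+p\zeta$ with $|\zeta|=1$. The generating function of the thinned measure, evaluated at $\zeta$, is

$$\sum_D\nu'_Dw^D=\sum_D\nu_D(\varrho w)^D+O(N^{-20}).$$

Because $|1-w|^2=(p/q)(1-|w|^2)$,

$$|1-\varrho w|^2\le2|1-w|^2+2(1-\varrho)^2\le\frac{4p}q(1-|\varrho w|^2).$$

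Hence $|\Theta(\varrho w)|\le e^{-bq/(4p)}\le N^{-10}$. By (1), each of the $g+1\le N$ thinned coefficients is $O(N^{-10})$, and so is the total mass of $\nu'$.

By (2), the positive and negative parts of $\nu'$ have masses of constant order. Normalizing them gives $\mu_1$ and $\mu_0$. ∎

**Lemma 2** (Few typical multisets). *Let $m\asymp\log N$, and let $K_1,\dots,K_m$ be independent integers with $\mathbb E|K_i-a|^{1/4}\le Cm^{1/8}$ for some $a$. With probability $1-o(1)$, their multiset lies in a fixed family of size $N^{o(1)}$.*

*Proof.* By Markov's inequality, with probability $1-o(1)$ at most $m^{31/32}$ of the deviations from $a$ exceed $m^{3/4}$, and none exceeds $m^5$. There are at most $(m+1)^{2m^{3/4}+1}(2m^5+2)^{m^{31/32}}=N^{o(1)}$ such multisets. ∎

We now prove Theorem 1.

**Step 1: The graph.** Let $m=\lceil16\gamma^{-2}\log N\rceil$. A *gadget of type* $a\in\{0,1\}$ is built from independent draws $D_1,\dots,D_m\sim\mu_a$.

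It has $g$ cells. Each cell contains $k$ *hubs*, $mk$ *readers*, and $k$ *probes* of each index $i\le m$. Every hub is joined to every reader and probe of its cell. For each $i$, there are also $D_i$ *markers*, each joined to all probes of index $i$ in all cells.

The graph is a disjoint union of $M=\lceil N/(gk(2m+1))\rceil$ independent gadgets with uniform random types. All degrees lie between $k\ge\delta$ and $Cp^{-3}\log^4N\le N^{1/(8L)}$. Also $N\le|V|\le2N$ and $M\ge\sqrt N$, and at least a quarter of the nodes are readers.

The feature $x^{(1)}$ is $1$ on markers and $0$ elsewhere. The feature $x^{(2)}$ is $-1$ on readers and $1$ elsewhere. All other features vanish.

**Step 2: Two networks.** The function $z=Px^{(1)}$ equals $D_i/(D_i+k)$ on probes of index $i$ and vanishes elsewhere. Put $z_*=1/2$. The first layer computes $I=\phi(x^{(2)})$, $I'=\phi(-x^{(2)})$, and the three ReLUs in

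$$h=\phi(z-(z_*-\eta)x^{(2)})-2\phi(z-z_*x^{(2)})+\phi(z-(z_*+\eta)x^{(2)}).$$

Thus $h=\eta\psi(D_i)$ on probes of index $i$, and $h=0$ elsewhere.

Put $t_0=\mathbb E_{\mu_0}\psi+\gamma/4$, $t_1=t_0+\gamma/2$ and $\epsilon=\eta\gamma/2$. The second layer carries $I$ and $I'$ forward and computes the two ReLUs in

$$h'=\phi(2Ph-\eta t_0I)-\phi(2Ph-\eta t_1I)\in[0,\epsilon].$$

At a hub, $2Ph=\frac\eta m\sum_i\psi(D_i)$. By Hoeffding's inequality, with probability at least $1-2M/N^2$, we have $h'=\epsilon a$ at every hub, where $a$ is the type of its gadget.

The third layer outputs either

$$f_1=\phi(Ph'-I)\qquad\text{or}\qquad f_0=\phi(\epsilon I'-Ph').$$

On the event above, $f_\xi=\epsilon\mathbf 1\{a=\xi\}$ on readers and $f_\xi=0$ elsewhere.

Append $L-3$ identity layers. The total $\ell_1$ norm is at most $L+30$. Multiplying all weights by $v_s/(L+30)$ puts both networks in $\mathcal F$ and scales their outputs by a constant, which we absorb into $\epsilon$. Thus $\epsilon\ge c/s$.

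**Step 3: The data hide $\xi$.** Draw $\xi\in\{0,1\}$ uniformly and clip predictions to $[0,\epsilon]$. At a cost of $o(\epsilon^2)$ in risk, we may suppose that the readers of gadget $j$ always have target $\epsilon y_j$, where $y_j=\mathbf 1\{a_j=\xi\}$.

Let $H_j$ be the isomorphism class of gadget $j$. Let $O_j$ consist of $y_j$ and the multiset of its $m$ sampled marker counts. The learner's data can be simulated from the empirical distribution $\mathcal D$ of $O_1,\dots,O_M$, by sampling the other nodes and adding noise. By Lemma 1(2), the laws of $\mathcal D$ under the two values of $\xi$ are within $Mm/N^2=o(1)$.

**Step 4: Memorization does not help.** All readers of gadget $j$ receive the same prediction, which we write $\hat f(H_j)$. By exchangeability, the Bayes risk is at least $\frac14\mathbb E(\hat f(H_1)-\epsilon y_1)^2$.

By Lemma 1(3), a sampled count $K\sim\mathrm{Bin}(D,p)$ satisfies

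$$\mathbb E|K-pk|^{1/4}\le\mathbb E(p|D-k|)^{1/4}+\mathbb E(pD)^{1/8}\le Cm^{1/8}.$$

Fix $\xi$. Lemma 2 and Cauchy–Schwarz give

$$\mathbb E\,\mathrm{TV}(\mathcal D,\mathrm{Law}(O_1))\le\sqrt{N^{o(1)}/M}+o(1)=o(1).$$

Given $\mathcal D$, the variable $O_1$ has law $\mathcal D$. Given $O_1$, the gadget $H_1$ is independent of $\mathcal D$. Hence $(\mathcal D,H_1,y_1)$ is within $o(1)$ in total variation of $(\mathcal D,H',y')$, where the primed gadget is drawn afresh.

By Step 3, $\xi$ is within $o(1)$ of being a fair bit independent of $(\mathcal D,H',a')$. Therefore $\mathbb E(\hat f(H')-\epsilon y')^2\ge(1/4-o(1))\epsilon^2$, and the Bayes risk is at least $c/s^2$. ∎

## B Approximation by Tree Polynomials

Let $T$ be a rooted tree with $|T|$ edges, each of whose vertices carries a monomial in the features. For a homomorphism $\pi:T\to G$, let $x^\pi\in[-1,1]$ be the product of these monomials evaluated at their images. For an edge $a$, let $y_a$ be the image of its endpoint nearer the root. Define

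$$\tau_T(G,v)=\sum_{\pi:\,\mathrm{root}\mapsto v}x^\pi\prod_a\frac1{\deg y_a}.$$

The weights are the probabilities of a random walk indexed by $T$, so $|\tau_T|\le1$.

A *tree polynomial* is a finite formal sum $F=\sum_Ta_T\tau_T$, with norm $\|F\|_*=\sum_T|a_T|e^{|T|}$. Multiplication glues trees at their roots, and $P$ adds a new root. Consequently,

$$\|FF'\|_*\le\|F\|_*\|F'\|_*,\qquad\|PF\|_*\le e\|F\|_*.$$

Below, $\|\cdot\|_\infty$ is the supremum over all featured graphs and nodes.

**Lemma 3** (Approximation). *For $f\in\mathcal F$ and $t\ge2$, there is a tree polynomial $F$ of height at most $L$ with $\|F\|_*\le e^t$ and $\|f-F\|_\infty\le C(\log t)^L/t$.*

*Proof.* By homogeneity, we may take $v_s=1/e$. We show by induction that every coordinate of $h^{(\ell)}$ has such approximants, of height at most $\ell$ and error at most $A_\ell(\log t)^\ell/t$, where $A_\ell\ge1$. The input coordinates are represented exactly.

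Let $z$ be a pre-activation of the next layer. Then $|z|\le1$, and $z$ inherits approximants of height at most $\ell+1$ with the same bounds.

Fix an integer $K\ge1$ and put $a=A_\ell K^\ell$. We may suppose that $a\le2^K$, since otherwise the zero polynomial achieves the error claimed below. Let $F_j$ approximate $z$ with $t=2^j$, let $F_0=0$, and put $\Delta_j=F_j-F_{j-1}$. For $j\le K$,

$$\|\Delta_j\|_\infty\le3a2^{-j},\qquad\|\Delta_j\|_*\le2e^{2^j}.$$

Let $1\le\omega\le2^K/a$. In the product $e^{i\omega F_K}=\prod_{j\le K}e^{i\omega\Delta_j}$, replace factor $j$ by its Taylor polynomial of degree less than

$$n_j=\lceil3e^22^{K-j}\rceil+2K.$$

Each factor changes by at most $(3e2^{K-j}/n_j)^{n_j}\le e^{-2K}$, so the product changes by at most $2^{-K}$.

Since $\omega\|\Delta_j\|_*\le2^{K-j}e^{2^{j+1}}$, the $j$th Taylor polynomial has norm at most $\exp(2^{j+1}n_j+2^{K-j})$. The product therefore has norm at most $\exp(CK2^K)$.

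Now $|F_K|\le2$, and

$$|y|=\frac\pi2-\frac4\pi\sum_{\omega\ge1\text{ odd}}\frac{\cos\omega y}{\omega^2}\qquad(|y|\le\pi).$$

Truncate this series at $2^K/a$ and substitute the real parts of the products above. This approximates $\phi(z)=(z+|z|)/2$ within $Ca2^{-K}$, with norm at most $\exp(CK2^K)$.

Choose the largest $K$ with $CK2^K\le t$, and use zero if there is none. The error is at most $A_{\ell+1}(\log t)^{\ell+1}/t$. ∎

The next lemma is Maurey's sampling argument; see Barron and Klusowski (2018) for deep networks.

**Lemma 4** (A net independent of the graph). *For each integer $m\ge1$, there is $\mathcal F_m\subset\mathcal F$ with $\log|\mathcal F_m|\le Cm\log(md)$ such that $\min_{f'\in\mathcal F_m}\|f-f'\|_G^2\le C/m$ for all $f\in\mathcal F$ and all $G$.*

*Proof.* Let $w$ be the vector of all weights of $f$. Average $m$ independent vectors, each equal to $v_s\,\mathrm{sign}(w_i)e_i$ with probability $|w_i|/v_s$ and to zero otherwise. The resulting weights $\tilde W,\tilde B$ satisfy the budget. Up to renaming hidden units, they take at most $(CL(m+d)^2)^m$ values.

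The original hidden coordinates in layer $\ell$ are bounded by $v_s^\ell$. At each node, therefore,

$$\mathbb E\|(\tilde W-W)Ph^{(\ell)}+(\tilde B-B)h^{(\ell)}\|_2^2\le v_s^{2\ell+2}/m.$$

Each sampled matrix has operator norm at most $v_s$. So $e_\ell=\max_v(\mathbb E\|\tilde h_v^{(\ell)}-h_v^{(\ell)}\|_2^2)^{1/2}$ satisfies

$$e_0=0,\qquad e_{\ell+1}\le2v_se_\ell+v_s^{\ell+1}/\sqrt m.$$

Averaging over the nodes proves the claim. ∎

## C Extrapolation in the Sampling Rate

Call tree statistics *recoverable up to size $J$* if the following holds. For each $T$ of height at most $L$ with $|T|\le J$, there is a rule $\hat\tau_T(v)$, defined for $v\in S$, that uses no labels and only the observed data within distance $L$ of $v$. For all $G\in\mathcal G(N,\delta)$, it satisfies

$$|\hat\tau_T(v)|\le N^{1/50},\qquad\big|\mathbb E[\hat\tau_T(v)\mid v\in S]-\tau_T(G,v)\big|\le e^{-J}.\tag{3}$$

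**Lemma 5.** *If $s$ exceeds a large constant, tree statistics are recoverable from $G[S]$ up to size $J=\lfloor s/(100\log s)\rfloor$.*

*Proof.* Let $t=|T|\le J$; the case $t=0$ is trivial. Let $S_r$ denote a node sample of rate $r$, and put

$$\Psi(u)=\mathbb E\,\tau_T(G[S_{1/u}\cup\{v\}],v).$$

We want $\Psi(1)$. For $u\ge1/p$, averaging over a further thinning of $S\setminus\{v\}$ gives an unbiased estimate of $\Psi(u)$ that is bounded by one.

**Step 1: A bound at complex rates.** Write $\Psi(1/r)=\sum_\pi x^\pi w_\pi(r)$. If $I$ is the image of $\pi$, and $\deg_A$ counts neighbors in $A$, then

$$w_\pi(r)=r^{|I|-1}\,\mathbb E\prod_a\frac1{\deg_{I\cup S_r}y_a}.$$

Each denominator is at least one. Using $1/D=\int_0^\infty e^{-\lambda D}d\lambda$ and independence,

$$w_\pi(r)=r^{|I|-1}\int_{(0,\infty)^t}\prod_{y\in I}Z_y\prod_{y\notin I}(1-r+rZ_y)\,d\lambda,\qquad Z_y=\exp\Big(-\sum_{a:\,y\sim y_a}\lambda_a\Big).$$

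This is a polynomial in $r$. Let $r$ be complex with $\rho=1-|1-r|>0$. For $Z\in[0,1]$,

$$|1-r+rZ|\le|1-r|(1-Z)+Z=1-\rho+\rho Z.$$

Since $|r|\ge\rho$, we get $|w_\pi(r)|\le(|r|/\rho)^tw_\pi(\rho)$. The weights at the real rate $\rho$ sum to at most one. Therefore

$$|\Psi(u)|\le\Big(\frac1{|u|-|u-1|}\Big)^t\le\Big(\frac{2|u|}{2\operatorname{Re}u-1}\Big)^t\qquad(\operatorname{Re}u>1/2).\tag{4}$$

**Step 2: Extrapolation to a point $u_0\in[1,1/p]$.** Put $u=z+3u_0/4$ and $\Phi(z)=(u_0/u)^t\Psi(u)$. By (4), $|\Phi|\le4^t$ on $\operatorname{Re}z\ge0$. Also $\Phi(z_0)=\Psi(u_0)$ at $z_0=u_0/4$.

Let $m=\lfloor(\log N)/400\rfloor$, and set

$$z_i=\frac{1+i/m}p\quad(1\le i\le m),\qquad\mathcal B(z)=\prod_{i=1}^m\frac{z-z_i}{z+z_i}.$$

Apply the residue theorem in the right half-plane to

$$\Phi(z)\,\frac{\mathcal B(z_0)}{\mathcal B(z)}\,\frac{2z_0}{z^2-z_0^2}.$$

Since $|\mathcal B|=1$ on the imaginary axis,

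$$\Big|\Phi(z_0)-\sum_i\gamma_i\Phi(z_i)\Big|\le4^t|\mathcal B(z_0)|\le4^te^{-u_0pm/4},\qquad\gamma_i=\frac{-2z_0\mathcal B(z_0)}{(z_i^2-z_0^2)\mathcal B'(z_i)}.$$

We have $z_0\le z_i/4$ and

$$|\mathcal B'(z_i)|\ge\frac{(i-1)!\,(m-i)!}{2z_i(4m)^{m-1}}.$$

Hence $\sum_i|\gamma_i|\le2(8m)^{m-1}/(m-1)!\le e^{4m}$.

Each $\Phi(z_i)$ has an unbiased estimate bounded by one. So $\Psi(u_0)$ has an estimate bounded by $N^{1/100}$, with bias at most $4^te^{-cu_0\beta}$.

If $\delta<4\beta$, then $s\le\sqrt5\beta$, and the choice $u_0=1$ proves (3). From now on, assume $\delta\ge4\beta$ and put $u_*=\sqrt{\delta/\beta}\in[2,1/p]$. Then

$$u_*\beta=\delta/u_*=\sqrt{\beta\delta}\ge s/2.$$

**Step 3: On $[1,u_*]$, $\Psi$ is nearly a polynomial.** Let $r=1/u$, and define $\zeta_a$ by $\deg_{I\cup S_r}y_a=r(1+\zeta_a)\deg y_a$. Then

$$w_\pi(1/u)=w_\pi(1)\,u^{t+1-|I|}\,\mathbb E\prod_a(1+\zeta_a)^{-1}.$$

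Replace the product by its Taylor polynomial of total degree less than $J$. Each $\zeta_a$ is affine in the independent variables $u\mathbf 1\{y\in I\cup S_r\}$, whose $j$th moments are $u^j$ or $u^{j-1}$. The replacement therefore turns $\Psi$ into a polynomial $Q(u)$ of degree less than $2J$.

By Taylor's theorem along the segment from $0$ to $\zeta$, the remainder is at most

$$4^J\max_a|\zeta_a|^J\,\max\{1,\max_a(1+\zeta_a)^{-1}\}^{2J}.$$

Put $\lambda=r\deg y_a\ge s/2$. The variable $\lambda(1+\zeta_a)$ lies between $\max\{1,X\}$ and $X+t$, where $X$ is binomial with mean $\lambda$. The Bernstein and Chernoff bounds, with the choice of $J$, give

$$\|\zeta_a\|_{L^{2J}}\le C\sqrt{J/s},\qquad\mathbb E(1+\zeta_a)^{-4J}\le2^{4J}+\lambda^{4J}e^{-\lambda/8}\le2^{4J}+1.$$

By Cauchy–Schwarz, the expected remainder is at most $(C/\sqrt{\log s})^J$.

It remains to sum over $\pi$. The exponent $t+1-|I|$ counts the steps of the walk that land on a node already visited. Each step does so with conditional probability at most $t/\delta$, so

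$$\sum_\pi w_\pi(1)u^{t+1-|I|}\le(1+tu/\delta)^t\le2^t.$$

Thus $|\Psi-Q|\le(C/\sqrt{\log s})^J$ on $[1,u_*]$.

**Step 4: Extrapolation to $u=1$.** Use Lagrange interpolation at the points $u_i=u_*/2+iu_*/(4J)$, $1\le i\le2J$. The absolute values of the weights at $u=1$ sum to at most $(8J)^{2J-1}/(2J-1)!\le(4e)^{2J}$.

Insert the estimates of $\Psi(u_i)$ from Step 2. For large $s$, the bias is at most

$$\big(1+(4e)^{2J}\big)\Big[(C/\sqrt{\log s})^J+4^Je^{-cs}\Big]\le e^{-J}.$$

Since $s\le2\log N$, the estimate is bounded by $(4e)^{2J}N^{1/100}\le N^{1/50}$. ∎

## D Minimax Upper Bound (Proof of Theorem 2)

**Lemma 6.** *If tree statistics are recoverable up to size $J$, where $8\le J\le(\log N)/50$, then some estimator in $\mathcal F$ has risk at most $C(\log J)^{2L}/J^2$.*

*Proof.* Set $\hat\tau_T=0$ for $|T|>J$, and extend the estimates linearly to tree polynomials. Then $\hat F$ is bounded by $N^{1/50}\|F\|_*$ and has bias at most $e^{-J}\|F\|_*$.

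For each $f\in\mathcal F_{J^2}$, take $F_f$ from Lemma 3 with $t=J/4$. Let $\hat f$ minimize

$$Z_f=\frac1{p|V|}\sum_{v\in S}\Big(\widehat{F_f^2}(v)-2Y_v\widehat{F_f}(v)\Big)$$

over $\mathcal F_{J^2}$. Computing the minimizer does not require $|V|$. We have

$$\mathbb EZ_f=\|F_f-f^\star\|_G^2-\|f^\star\|_G^2+O(e^{-J/2}).$$

The term belonging to $v$ depends only on $U_v$ and on the sampling within distance $L$ of $v$. Including the factor $1/p$, it is sub-Gaussian with parameter $Ce^{J/2}N^{1/50}/p\le CN^{1/10}$.

Following Janson (2004), color $V$ with at most $2N^{1/4}$ colors so that nodes of one color are more than $2L$ apart. Terms of one color are independent. By the triangle inequality for sub-Gaussian norms and Cauchy–Schwarz, $Z_f-\mathbb EZ_f$ has parameter at most

$$CN^{1/10}\sqrt{N^{1/4}/N}\le CN^{-1/4}.$$

Consequently,

$$\mathbb E\max_f|Z_f-\mathbb EZ_f|\le CN^{-1/4}J\sqrt{\log(Jd)}\le C/J^2.$$

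Let $f'$ be the member of $\mathcal F_{J^2}$ nearest to $f^\star$. Since $Z_{\hat f}\le Z_{f'}$,

$$\mathbb E\|F_{\hat f}-f^\star\|_G^2\le\|F_{f'}-f^\star\|_G^2+C/J^2.$$

Lemmas 3 and 4 complete the proof. ∎

For large $s$, Lemmas 5 and 6 prove Theorem 2. For bounded $s$, the estimator $\hat f=0$ suffices, since $|f^\star|\le v_s^L$. ∎

**Proof of Remark 1.** When $G$ is visible, use least squares over $\mathcal F_m$. The excess empirical loss of $f$ is

$$\frac1{p|V|}\sum_{v\in S}\big[(f-f^\star)^2(v)-2U_v(f-f^\star)(v)\big].$$

This is a sum of independent terms. By Bernstein's inequality, it differs from $\|f-f^\star\|_G^2$ by at most $\frac12\|f-f^\star\|_G^2+Cx/n$, with probability at least $1-2e^{-x}$. A union bound and Lemma 4 give risk $C/m+Cm\log(md)/n$. Take $m=\lceil\sqrt{n/\log(dn)}\rceil$.

The same bound holds for a uniform sample of exactly $n$ nodes. Such a sample can simulate a Bernoulli sample of mean size $n/2$, except with probability $e^{-cn}$. ∎

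## E Recorded Degrees (Proof of Theorem 3)

**Upper bound.** With true degrees available, use the Horvitz–Thompson estimate

$$\hat\tau_T(v)=\sum_{\pi:\,I\subset S}x^\pi\,p^{1-|I|}\prod_a\frac1{\deg y_a},$$

where $\pi$ sends the root to $v$ and has image $I$. It is unbiased given $v\in S$ and is bounded by $p^{-|T|}$. Thus (3) holds with $J=\lfloor\bar s/50\rfloor$, and Lemma 6 applies. If $J<8$, use $\hat f=0$.

**Lower bound.** Let $k=2\lceil10\bar s\rceil$, and let $A$ consist of $\pm1$ and the even integers in $[-k,k]$. For $j\in A$, take the divided-difference weights

$$\nu_j\propto\prod_{j'\in A\setminus\{j\}}(j-j')^{-1},\qquad\nu_0=1.$$

They annihilate polynomials of degree at most $k+1$. Moreover, $\nu_1=\nu_{-1}$ and

$$|\nu_{2i}|=\frac{\binom k{k/2+i}}{\binom k{k/2}\,|4i^2-1|}\le\frac1{|4i^2-1|}.$$

Since the weights sum to zero, $\|\nu\|_1\le4$. Let $\mu_1$ and $\mu_0$ be the laws of $D=k+j$ under the normalized positive and negative parts of $\nu$. With $\psi(D)=\mathbf 1\{D=k\}$, we have $\gamma\ge1/2$. Also $\mathbb E|D-k|^{1/4}\le C$ under both laws.

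Use the gadgets of Appendix A with $g=2k$. For each $i$, add $2k-D_i$ *blank* nodes, joined in the same way as the markers but with $x^{(1)}=0$. Every degree is now determined by the role of the node, so the recorded degrees carry no information about the $D_i$.

At a probe, $z=D_i/(3k)$. Step 2 of Appendix A therefore applies with $z_*=1/3$ and $\eta=1/(3k)$, and gives $\epsilon\ge c/\bar s$.

The probability of sampling $K$ markers and $K'$ blanks of one index is

$$\binom DK\binom{2k-D}{K'}p^{K+K'}(1-p)^{2k-K-K'}.$$

This is a polynomial in $D$ of degree $K+K'$. The two laws of $(K,K')$ therefore agree on $\{K+K'\le k\}$, and their total variation distance is at most

$$\mathbb P(\mathrm{Bin}(2k,p)>k)\le(4p(1-p))^k\le p^{k/10}\le N^{-2}.$$

So the data hide $\xi$, as in Step 3.

Finally, apply Lemma 2 to the $D_i$ themselves. The empirical distribution of the pairs $(H_j,a_j)$ is within $o(1)$ of their law in expected total variation. Simultaneously for all clipped predictors, the average loss over the gadgets is thus within $o(\epsilon^2)$, in expectation, of the loss on a fresh gadget. As in Step 4, the latter has expectation at least $(1/4-o(1))\epsilon^2$. Hence $\mathcal R^{\rm deg}\ge c/\bar s^2$. ∎
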